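\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathsf{M}}
\newcommand{\eqM}{\approx_{\M}}
\newcommand{\west}{\mathsf{west}}
\newcommand{\east}{\mathsf{east}}
\newcommand{\north}{\mathsf{north}}
\newcommand{\south}{\mathsf{south}}
\newcommand{\flag}{\mathsf{flag}}

\title{From Nominal Fixpoint Equations to Minor Conditions: Implication over Arbitrary Algebras Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Nominal Fixpoint Equations to Minor Conditions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nominal unification modulo commutativity reduces to fixpoint equations $\pi\cdot X\approx_? X$. The cycles of $\pi$ determine whether such an equation has a \emph{combinatory} solution, one built from its atoms and function symbols of positive arity. We study this question for all finite theories whose axioms are, like commutativity, flat and regular, and for systems with renamings of atoms in place of permutations. The question is decidable when the renamings are injective. For arbitrary renamings it is undecidable, modulo one explicit theory with 13 symbols and 30 axioms. Consequently, no algorithm decides whether one finite set of height-one identities (a \emph{minor condition}) implies another over the class of all algebras, even when the first set is fixed.
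\end{abstract}

\section{Introduction}

Unification algorithms decompose equations until only unknowns are left at the top. In first-order syntax the remaining equations are trivial. In nominal syntax~\cite{UPG} an unknown carries a permutation of atoms, and equations $\pi\cdot X\approx_? X$ may remain. Without equational axioms, such an equation just says that the atoms moved by $\pi$ are fresh for $X$.

Ayala-Rinc\'on, de Carvalho-Segundo, Fern\'andez and Nantes-Sobrinho~\cite{NomC} showed that a commutative symbol $*$ changes the situation. The equation $(a\,b)\cdot X\approx_? X$ acquires the \emph{combinatory} solution $a*b$, and solutions of this kind come exactly from the cycles of $\pi$ whose length is a power of two. They proposed extending their work to other theories. This raises a general question: given the axioms, can one tell whether a system of equations between renamed unknowns has a combinatory solution?

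The same question occurs in universal algebra. Read $X$ as an operation whose arguments are the atoms. The result of~\cite{NomC} then says for which $n$ a commutative operation generates an operation satisfying $f(x_1,\dots,x_n)=f(x_2,\dots,x_n,x_1)$. If renamings that identify atoms are allowed, the systems become arbitrary \emph{minor conditions}: finite sets of identities with exactly one function symbol on each side. Minor conditions govern the complexity of finite-domain constraint satisfaction problems~\cite{BOP,BBKO}, and the basic relation between them is implication. We show that this relation is undecidable.

\medskip\noindent\textbf{Contributions:}
We consider finite theories whose axioms have the shape of commutativity: each side is one symbol applied to variables (\emph{flat}), and the two sides have the same variables (\emph{regular}).

For injective renamings, the existence of a combinatory solution is decidable modulo every such theory. The criterion is a recursion on subgroups that extends the power-of-two theorem (Theorem~\ref{thm:inj}).

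The main result is that, for one explicit flat regular theory $\M$, the existence of a combinatory solution is undecidable once atoms can be identified (Theorem~\ref{thm:main}). Hence it is undecidable whether a given minor condition holds in every algebra that satisfies the fixed minor condition $\M$ (Corollary~\ref{cor:main}). The algebras here are arbitrary. We do not settle implication over finite or over idempotent algebras, nor the case where the theory is commutativity itself.

The proof encodes the contraction of a loop in a simplicial complex. The axioms allow a rectangle of any size to be folded, like a paper map, into a $3\times3$ array of terms. The difficulty is that the axioms also apply inside the rectangle, where they could tear it apart. We prevent this by building them from a system of parity equations that is inconsistent, but whose inconsistency cannot be exhibited on a planar graph.

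\medskip\noindent\textbf{Related work:}
Modulo commutativity, the solutions of fixpoint equations are enumerated in~\cite{Fix}, and the equations are kept as constraints in~\cite{AFN,CFN}. Boudet~\cite{Boudet} meets their counterparts in pattern unification. Flat theories are shallow, so their first-order unification problem is decidable~\cite{CHJ}. Nominal unification with substitution of \emph{terms} for atoms is undecidable~\cite{DF}. Our equations replace atoms only by atoms and contain no function symbols.

When axioms may have nested symbols, many properties of finite sets of identities are undecidable~\cite{McNulty}. For axioms without nesting, the earlier results on implication that we know concern particular families. They include a test for implying congruence modularity~\cite{DKS}, and classifications of loop conditions~\cite{Olsak,BSV} and of conditions given by group actions~\cite{MS}. There is no weakest non-trivial minor condition~\cite{BMOOPW}. Larrauri~\cite{Larrauri} proves undecidability for a different question, whether the polymorphisms of a finite promise template satisfy certain infinite families of minor conditions. To our knowledge, the decidability of implication between two finite minor conditions had not been settled.

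Three of our ingredients are known. The parity system is the magic square of Mermin and Peres~\cite{Mermin,Peres}. The contraction argument in Lemma~\ref{lem:planar} follows Arkhipov~\cite{Arkhipov}; see also the pictures of Slofstra~\cite{Slofstra}. The orbit argument of Section~\ref{sec:inj} is in the spirit of~\cite{BSV,MS}.

\medskip\noindent\textbf{Organisation:}
Section~\ref{sec:back} defines renaming problems and relates them to minor conditions. Section~\ref{sec:inj} treats injective renamings. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

Signatures are finite, and all symbols have positive arity. The elements of any set $A$ may be used as \emph{atoms}. The set $T(A)$ of \emph{terms} over $A$ is given by
\[ t ::= a \mid f(t_1,\dots,t_n)\qquad (a\in A). \]
Atoms have \emph{depth} $0$, and the depth of $f(t_1,\dots,t_n)$ is one more than the largest depth of an \emph{argument} $t_i$. A \emph{renaming} is any map $\rho:A\to B$. It acts on terms by $\rho\cdot a=\rho(a)$ and $\rho\cdot f(t_1,\dots,t_n)=f(\rho\cdot t_1,\dots,\rho\cdot t_n)$.

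An identity is \emph{flat}, or of \emph{height one}, if it has the form $f(x_1,\dots,x_n)=g(y_1,\dots,y_m)$, where the $x_i$ and $y_j$ are variables, not necessarily distinct. It is \emph{regular} if both sides contain the same variables. A \emph{theory} $E$ is a finite set of identities. We write $s\approx_E t$ if $s$ can be rewritten to $t$ by instances of these identities, used in either direction. Renamings preserve $\approx_E$.

The next lemma is immediate for one rewriting step, and follows in general by induction.

\begin{lemma}[Preservation]\label{lem:pres}
Let $E$ be flat and regular, and let $s\approx_E t$. Then $s$ and $t$ have the same depth and contain the same atoms. If they are not atoms, their arguments give the same set of $\approx_E$-classes.
\end{lemma}

In particular, the classes are finite and $\approx_E$ is decidable.

\begin{definition}[Renaming problem and combinatory solution]
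A \emph{renaming problem} $P$ has finitely many unknowns $X$, each with a finite set $A_X$ of atoms, and finitely many equations $\rho\cdot X\approx_?\rho'\cdot Y$, where $\rho$ and $\rho'$ are renamings with domains $A_X$ and $A_Y$. A \emph{combinatory solution} modulo $E$ is a family of terms $t_X\in T(A_X)$ such that $\rho\cdot t_X\approx_E\rho'\cdot t_Y$ for each equation.
\end{definition}

\begin{remark}
As with the combinatory solutions of~\cite{NomC}, units, constants and abstractions are excluded, since a closed term would solve every problem. Adding pairs or other free symbols of positive arity does not affect solvability, because an application of such a symbol can be replaced by its first argument.
\end{remark}

\begin{example}\label{ex:sig}
Let $A_X=\{1,2,3,4\}$, and let $\rho$ and $\rho'$ send these atoms to $a,b,c,a$ and to $b,a,b,c$, respectively. If $*$ is commutative, then $1*2$ solves $\rho\cdot X\approx_?\rho'\cdot X$.
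\end{example}

\subsection{Renaming problems as minor conditions}

A \emph{minor condition} is a finite set of flat identities. An algebra \emph{satisfies} it if its symbols can be interpreted by term operations of the algebra so that the identities hold. One minor condition \emph{implies} another if every algebra satisfying the first satisfies the second.

A renaming problem with non-empty sets $A_X$ is a minor condition in different notation. Each unknown $X$ is a symbol with one argument for each element of $A_X$, and the values of the renamings are variables. Example~\ref{ex:sig} becomes $X(a,b,c,a)=X(b,a,b,c)$. The following fact is standard.

\begin{lemma}[Solutions and implication]\label{lem:impl}
A minor condition $E$ implies a minor condition $P$ iff $P$ has a combinatory solution modulo $E$.
\end{lemma}

\begin{proof}
In an algebra satisfying $E$, the terms of a solution define term operations satisfying $P$. Conversely, for infinite $A$ the algebra $T(A)/{\approx_E}$ satisfies $E$. If it satisfies $P$, choose terms that define the required operations. Evaluating each identity of $P$ with distinct atoms for its variables shows that these terms form a solution.\qed
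\end{proof}

\section{A decision procedure for injective renamings}\label{sec:inj}

In this section $E$ is flat and regular. Let $A$ be finite. A group $H$ of permutations of $A$ \emph{fixes} a term $t$ if $\pi\cdot t\approx_E t$ for all $\pi\in H$. We use the same word for terms over any set on which $H$ acts.

\begin{definition}[Productive group]
By recursion on $|H|$, call $H$ \emph{productive} if it fixes an atom of $A$, or fixes a term of depth one over $S_H$. Here $S_H$ is the disjoint union of the coset spaces $H/K$, where $K$ ranges over the productive proper subgroups of $H$.
\end{definition}

\begin{theorem}[Injective renamings]\label{thm:inj}
Let $E$ be flat and regular. A group $H$ of permutations of $A$ fixes a term of $T(A)$ iff it is productive. Given such a theory $E$ and a renaming problem whose renamings are injective, one can decide whether there is a combinatory solution.
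\end{theorem}

\begin{proof}
Both directions are by induction on $|H|$. Suppose that $H$ fixes a term $s$ of depth one over $S_H$. For each productive proper subgroup $K$, choose $t_K\in T(A)$ fixed by $K$. The map $\pi K\mapsto\pi\cdot t_K$ is well defined and $H$-equivariant modulo $E$. Substituting it into $s$ gives a term of $T(A)$ fixed by $H$.

Conversely, let $t$ be a term of least depth fixed by $H$. If $t$ is an atom, we are done. Otherwise $t=f(t_1,\dots,t_n)$, and by Lemma~\ref{lem:pres} the set $S$ of classes $[t_i]$ is $H$-invariant. The stabiliser of each class is proper, by minimality, and productive, by induction. Hence there is an equivariant map $S\to S_H$. In a derivation of $\pi\cdot t\approx_E t$, replace each argument of the root by its class. Steps below the root disappear, and steps at the root become steps between terms over $S$. So $H$ fixes $f([t_1],\dots,[t_n])$, and therefore also its image over $S_H$.

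Now consider an equation $\rho\cdot X\approx_?\rho'\cdot Y$ with injective renamings. By Lemma~\ref{lem:pres}, we may delete from $A_X$ each atom $a$ with $\rho(a)\notin\rho'(A_Y)$, and symmetrically for $A_Y$. Repeat this over all equations until nothing changes, failing if a set becomes empty. Each equation is now equivalent to one of the form $\theta\cdot X\approx_? Y$ with $\theta$ bijective. If $X\neq Y$, eliminate $Y$. Only fixpoint equations remain, and it suffices to test, for each unknown, whether the group generated by its permutations is productive. This is a finite computation.\qed
\end{proof}

\begin{example}
For one commutative symbol, $H$ fixes a term of depth one over $S_H$ iff it has an orbit of size two there. So $H$ is productive iff a chain of subgroups, each of index two in the previous one, leads from $H$ to a group that fixes an atom. For $H=\langle\pi\rangle$, this says that $\pi$ has a cycle in $A$ of length $2^k$ for some $k\geq0$, which is the criterion of~\cite{NomC}.
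\end{example}

\section{Undecidability for arbitrary renamings}\label{sec:main}

\subsection{The theory $\M$}

Consider a $3\times3$ square of \emph{cells}. A \emph{line} is one of its three rows or three columns, regarded as a set of three cells. Let $\chi(v)=1$ if $v$ is the third column, and $\chi(v)=0$ for the other five lines. The set of \emph{labels} of a line $v$ is
\[ D_v=\Big\{p:v\to\mathbb F_2 \;\Big|\; \sum_{e\in v}p(e)=\chi(v)\Big\}. \]
It has four elements. We use three facts.
\begin{itemize}
\item[(F1)] On any two cells of $v$, the labels in $D_v$ take all four pairs of values.
\item[(F2)] No assignment of bits to the nine cells restricts to a label on every line. Indeed, the sum of all bits would be $0$ by rows and $1$ by columns.
\item[(F3)] For each line $w$, some assignment restricts to a label on every line except $w$. The zero assignment does this for the third column, and flipping one cell moves the exception to any line that crosses it.
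\end{itemize}

\begin{definition}[The theory $\M$]
The signature has a ternary symbol $h$ and, for each line $v$, two symbols $l_v$ and $r_v$ of arity five. Their first argument is called \emph{principal}, and the other four are indexed by $D_v$. The axioms are those of Fig.~\ref{fig:M}.
\end{definition}

\begin{figure}[ht]
\[
\boxed{\begin{array}{r@{\;=\;}l@{\qquad}l}
l_v\big(x;(y_{p(e)})_{p\in D_v}\big) & l_w\big(x;(y_{q(e)})_{q\in D_w}\big) & (\mathrm{M1})\\[1mm]
r_v\big(x;(y_{p(e)})_{p\in D_v}\big) & r_w\big(x;(y_{q(e)})_{q\in D_w}\big) & (\mathrm{M2})\\[1mm]
l_v(x;y,y,y,y) & h(x,y,y) & (\mathrm{M3})\\[1mm]
r_v(x;y,y,y,y) & h(y,y,x) & (\mathrm{M4})
\end{array}}
\]
\caption{The axioms of $\M$. In (M1) and (M2), $e$ is any cell, $v$ is its row, $w$ is its column, and the variables are $x,y_0,y_1$. In (M3) and (M4), $v$ is any line.}
\label{fig:M}
\end{figure}

There are 13 symbols and 30 axioms, all flat and regular. A term with root $l_v$ or $r_v$ is called an \emph{$l$-term} or an \emph{$r$-term}, respectively, and $v$ is its \emph{line}. Each non-atomic term has three \emph{slots}:
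\[
\begin{array}{l@{\quad}|@{\quad}c@{\qquad}c@{\qquad}c}
\text{term} & \text{slot }1 & \text{slot }2 & \text{slot }3\\ \hline
h(t_1,t_2,t_3) & t_1 & t_2 & t_3\\
l_v(s;(t_p)_p) & s & (t_p)_p & (t_p)_p\\
r_v(s;(t_p)_p) & (t_p)_p & (t_p)_p & s
\end{array}
\]
A slot is \emph{simple} if it has one argument position, and \emph{fourfold} otherwise.

\begin{lemma}[Inversion]\label{lem:inv}
If $t\eqM t'$ and these terms are not atoms, then at least one of the following holds, where ``equal'' means equal modulo $\M$.
\begin{itemize}
\item[\rm(I)] The roots are the same, and corresponding arguments are equal.
\item[\rm(II)] Both are $l$-terms or both are $r$-terms, and their lines cross in a single cell $e$. The principal arguments are equal, and argument $p$ of $t$ equals argument $q$ of $t'$ whenever $p(e)=q(e)$.
\item[\rm(III)] For each $i$, all arguments in slot $i$ of $t$ and in slot $i$ of $t'$ are equal to one another.
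\end{itemize}
\end{lemma}

\begin{proof}
A step below the root gives (I). A step at the root gives (II) or (III). The disjunction of the three cases is reflexive and symmetric, so it remains to check transitivity.

Composing any case with (I) gives the same case, and (III) with (III) gives (III). In case (II), each non-principal argument of either term equals one of the other term. Hence (II) with (III) gives (III).

Finally, let $t,t'$ satisfy (II) with cell $e$, and let $t',t''$ satisfy (II) with cell $e'$. If $e=e'$, then $t$ and $t''$ have the same root and satisfy (I). If $e\neq e'$, two non-principal arguments of $t'$ are equal whenever their labels agree on $e$ or on $e'$. By (F1) all four are equal. So $t$ and $t''$ satisfy (III).\qed
\end{proof}

Choosing a label $p\in D_v$ for a term $t$ with line $v$ selects one argument $t^i$ in each slot $i$: in a fourfold slot, take the argument indexed by $p$. For a term with root $h$ there is nothing to choose. Observe that
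\begin{equation}\label{eq:ties}
t^2=t^3\ \text{ for $l$-terms},\qquad t^1=t^2\ \text{ for $r$-terms}.
\end{equation}
Suppose that $\rho\cdot t\eqM\rho'\cdot t'$. By Lemma~\ref{lem:inv}, this equation is \emph{inherited} in slot $i$, that is, $\rho\cdot t^i\eqM\rho'\cdot t'^i$, in each of these situations:
\begin{itemize}
\item case (III) holds;
\item case (I) or (II) holds, and slot $i$ is simple;
\item case (I) holds, and the chosen labels are the same;
\item case (II) holds, and the chosen labels agree on $e$.
\end{itemize}
By (F2), labels cannot always be chosen to suit several equations at once. The next lemma says that they can when the equations form a planar graph.

\begin{lemma}[Planar decomposition]\label{lem:planar}
Let each node $u$ of a finite planar graph carry a non-atomic term $t_u$, and let each edge $uu'$ carry a true equation $\rho\cdot t_u\eqM\rho'\cdot t_{u'}$, with renamings that may depend on the edge. Then labels can be chosen so that every equation is inherited in all three slots.
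\end{lemma}

\begin{proof}
Fix for each edge a case of Lemma~\ref{lem:inv} that holds. Delete the nodes with root $h$ and the edges of case (III). Contract the edges of case (I), discarding the resulting loops. What remains is a planar multigraph. Each node $u$ has a line $v_u$, and each edge has a cell, in which the lines of its two ends cross. It suffices to solve the following system over $\mathbb F_2$, with unknowns $x_{u,e}$ for $e\in v_u$:
\[
\sum_{e\in v_u}x_{u,e}=\chi(v_u)\ \text{ for each node }u,\qquad
x_{u,e}+x_{u',e}=0\ \text{ for each edge $uu'$ with cell $e$}.
\]
Suppose that there is no solution. Then the equations of some set $U$ of nodes and some set $Z$ of edges add up to $0=1$. This means that $\sum_{u\in U}\chi(v_u)=1$ and that, for every node $u$ and every $e\in v_u$, the number of $Z$-edges at $u$ with cell $e$ is odd iff $u\in U$.

Let $\alpha=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\beta=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, so that $\alpha^2=\beta^2=I$ and $\alpha\beta=-\beta\alpha$. Assign a matrix $N_e$ to each cell $e$ as follows:
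\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\alpha\otimes I & I\otimes\alpha & \alpha\otimes\alpha\\
I\otimes\beta & \beta\otimes I & \beta\otimes\beta\\
\alpha\otimes\beta & \beta\otimes\alpha & \alpha\beta\otimes\beta\alpha
\end{array}
\]
Each $N_e$ has square $I$. The three matrices on a line $v$ commute, and their product is $(-1)^{\chi(v)}I$.

Keep only the edges of $Z$, draw the graph in the plane, and write $N_e$ on each edge with cell $e$. The \emph{value} of a node is the product of the matrices around it, read counterclockwise. It is $(-1)^{\chi(v_u)}I$ if $u\in U$, and $I$ otherwise. A scalar value does not depend on the starting edge. The product of all values is $-I$.

Contract an edge with matrix $N$ between two distinct nodes. Write their values as $NW=\varepsilon I$ and $NW'=\varepsilon'I$, with $\varepsilon,\varepsilon'\in\{1,-1\}$. The merged node has value $WW'=\varepsilon\varepsilon'N^2=\varepsilon\varepsilon'I$. So all values remain scalar, and their product is unchanged.

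Continue until all edges are loops, each contributing its matrix twice. The loops at a node do not cross, so if there are any, one of them has consecutive ends. Deleting that loop does not change the value. Hence every value is now $I$, contradicting the product $-I$.\qed
\end{proof}

\subsection{Anchored terms}

The graph in which rows are joined to columns is $K_{3,3}$, which is not planar. Equations arranged on this graph will mark the sides of a rectangle.

Take a new atom $\star$, and let $A_v=\{\star\}\cup D_v$. For $e\in v$, define the renaming $\rho_{v,e}:A_v\to\{\star,0,1\}$ by $\star\mapsto\star$ and $p\mapsto p(e)$. Let $o$ be the first row.

\begin{definition}[Frame and anchored term]
A \emph{frame} is a family of terms $s_v\in T(A_v)$, one for each line, such that
\[ \rho_{v,e}\cdot s_v\eqM\rho_{w,e}\cdot s_w \]
for each cell $e$ with row $v$ and column $w$. A term $t\in T(A_o)$ is \emph{anchored} if some frame has $s_o=t$.
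\end{definition}

Being anchored is invariant under $\eqM$. Write $s[b]$ for the result of renaming every atom of $s$ to $b$.

\begin{lemma}[Properties of anchored terms]\label{lem:anch}
\begin{enumerate}
\item The only anchored atom is $\star$.
\item If $t$ is anchored and its slot $i$ is simple, then the argument in that slot is anchored.
\item If $t$ is anchored and $s$ is any term, then $h(t,t,t)$, $l_o(t;(s[p])_{p\in D_o})$ and $r_o(t;(s[p])_{p\in D_o})$ are anchored.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The family with all $s_v=\star$ is a frame. If a frame has $s_o\in D_o$, then its equations force $s_v\in D_v$ for all $v$, and these labels agree on every cell. This contradicts (F2).

2. Take a frame with $s_o=t$. At most five of its six terms have a fourfold slot $i$. So there is a line $w$ that is not the line of any such term. By (F3), choose an assignment $g$ that restricts to a label on every line except $w$. For each term of the frame with a fourfold slot $i$, choose as its label the restriction of $g$ to that term's line. These labels agree on common cells, so all frame equations are inherited in slot $i$. Thus $(s_v^i)_v$ is a frame.

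3. Take a frame with $s_o=t$. The terms $h(s_v,s_v,s_v)$ form a frame. Put $s'_v=l_v(s_v;(s[p])_{p\in D_v})$. Then
\[ \rho_{v,e}\cdot s'_v=l_v\big(\rho_{v,e}\cdot s_v;\,(s[p(e)])_{p\in D_v}\big). \]
By (M1), with $y_0=s[0]$ and $y_1=s[1]$, the terms $s'_v$ form a frame. For $r$, use (M2).\qed
\end{proof}

\subsection{From loops to renaming problems}

An \emph{instance} is a finite simplicial complex $K$ together with a cycle of four distinct vertices $z_0,z_1,z_2,z_3$. Name the edges of the cycle after the top, right, bottom and left \emph{sides} of a rectangle:
\[ K_T=\{z_0,z_1\},\quad K_R=\{z_1,z_2\},\quad K_B=\{z_2,z_3\},\quad K_L=\{z_3,z_0\}. \]
A \emph{filling} is a rectangular array of vertices of $K$, of size at least $2\times2$, with two properties. The entries of each $2\times2$ block of adjacent positions span a simplex, with repetitions allowed. The entries on each side $\sigma\in\{T,R,B,L\}$ belong to $K_\sigma$.

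We use the Novikov--Boone theorem in the following form: the halting problem is many-one reducible to the word problem of some finitely presented group~\cite[Ch.~12]{Rotman}.

\begin{lemma}[Fillings]\label{lem:fill}
The halting problem is many-one reducible to the existence of a filling.
\end{lemma}

\begin{proof}
Given a word, attach one boundary circle of an annulus to the presentation complex of the group, along that word. Triangulate the result so that the free boundary circle has four edges. This cycle is null-homotopic iff the word represents the identity. It remains to show that the cycle of an instance is null-homotopic iff there is a filling.

A filling extends to a piecewise linear map from a rectangle to $K$. This map sends each side $\sigma$ into the edge $K_\sigma$, and hence the corners to the vertices $z_i$. Its boundary loop is therefore homotopic to the cycle.

Conversely, let $F:[0,1]^2\to K$ be continuous and map each side $\sigma$ onto the edge $K_\sigma$. By the Lebesgue number lemma, there is a grid so fine that, for each grid point $x$, all closed grid squares containing $x$ are mapped into the open star of one vertex $g(x)$. The four stars at the corners of a square intersect, so their vertices span a simplex. If $x$ is on side $\sigma$, the open star of $g(x)$ meets the edge $K_\sigma$, so $g(x)\in K_\sigma$. Thus $g$ is a filling.\qed
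\end{proof}

Fix an instance. A \emph{tile} consists of a block $\left(\begin{smallmatrix}c_{00}&c_{01}\\c_{10}&c_{11}\end{smallmatrix}\right)$ of vertices spanning a simplex, and four \emph{flags} $f_T,f_R,f_B,f_L\in A_o$, subject to the condition
\begin{equation}\label{eq:tile}
f_\sigma=\star\ \Longrightarrow\ c_{00},c_{01},c_{10},c_{11}\in K_\sigma .
\end{equation}
Let $\Omega$ be the finite set of tiles. We use tiles as atoms, with the renamings
\[
\begin{array}{l@{\qquad}l}
\west=(c_{00},c_{10},f_T,f_B), & \north=(c_{00},c_{01},f_L,f_R),\\
\east=(c_{01},c_{11},f_T,f_B), & \south=(c_{10},c_{11},f_L,f_R),
\end{array}
\qquad \flag_\sigma=f_\sigma .
\]

\begin{definition}[Board]
A rectangular array of terms $t_{i,j}\in T(\Omega)$, of size at least $3\times3$, is \emph{matched} if all adjacent entries satisfy
\[ \east\cdot t_{i,j}\eqM\west\cdot t_{i,j+1},\qquad \south\cdot t_{i,j}\eqM\north\cdot t_{i+1,j}. \]
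It is \emph{anchored on side $\sigma$} if $\flag_\sigma\cdot t$ is anchored for every entry $t$ on that side. A \emph{board} is a matched array that is anchored on all four sides.
\end{definition}

\begin{remark}\label{rem:one}
In a matched array, $\flag_L\cdot t$ and $\flag_R\cdot t$ are constant modulo $\M$ along each column, and $\flag_T\cdot t$ and $\flag_B\cdot t$ are constant along each row. So it suffices to check anchoring at \emph{one} entry of each side. Also, all entries have the same depth, by Lemma~\ref{lem:pres}. We call this the depth of the array.
\end{remark}

Let $P_K$ be the renaming problem that describes a $3\times3$ board. It has nine unknowns over $\Omega$ with twelve matching equations. For each side $\sigma$ it has six unknowns with the nine frame equations, and one equation between the $o$-component of this frame and $\flag_\sigma\cdot X$, where $X$ is the middle unknown on that side. Thus $P_K$ has 33 unknowns and 52 equations. It has a combinatory solution modulo $\M$ iff a $3\times3$ board exists.

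\begin{lemma}[Boards of depth zero]\label{lem:zero}
If a board of depth zero exists, so does a filling. If a filling exists, then for some $n\geq0$ there is a board with $3^n+2$ rows and $3^n+2$ columns.
\end{lemma}

\begin{proof}
The entries of a board of depth zero are tiles. By the matching equations, their blocks overlap to form an array of vertices. The tiles on side $\sigma$ have $f_\sigma=\star$, by Lemma~\ref{lem:anch}(1). So the array is a filling, by~(\ref{eq:tile}).

Conversely, repeating a row or a column of a filling gives a filling. So we may assume that it has $3^n+3$ rows and columns, and that each outermost row or column equals its neighbour. Take its $2\times2$ blocks. Set $f_\sigma=\star$ for the blocks on side $\sigma$, and let $f_\sigma$ be a fixed element of $D_o$ for all other blocks. These tiles form a board.\qed
\end{proof}

We need three kinds of renamings from $\Omega$ to $\Omega$. Below, $p\in D_o$, and flags that are not mentioned are unchanged.
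\begin{itemize}
\item $\mu$ exchanges the two columns of the block.
\item $\lambda_p$ copies the west column of the block onto the east column, and sets $f_L=p$.
\item $\kappa_p$ copies the east column of the block onto the west column, and sets $f_R=p$.
\end{itemize}
They map tiles to tiles, since they introduce no new vertex and no flag $\star$. They satisfy
\begin{equation}\label{eq:ren}
\east\circ\mu=\east\circ\lambda_p=\west,\qquad \west\circ\mu=\west\circ\kappa_p=\east .
\end{equation}
For each of these renamings $\nu$, there is a renaming $\nu'$ such that $\north\circ\nu=\nu'\circ\north$ and $\south\circ\nu=\nu'\circ\south$. Hence applying $\nu$ to a whole column preserves the matching equations within that column. In particular, the \emph{mirror image} $\overline Q$ of a matched array $Q$ is matched, where $\overline Q$ is obtained by reversing the order of the columns and applying $\mu$ to every entry.

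The definitions of tiles and boards are symmetric under exchanging rows with columns, $L$ with $T$, and $R$ with $B$. So each construction on columns has a counterpart on rows.

\begin{lemma}[Folding]\label{lem:fold}
Let $k\geq1$. If there is a board with $3k+2$ columns, then there is one with $k+2$ columns and the same number of rows. The same holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
Replace each row $t_0,\dots,t_{3k+1}$ by the row $u_0,\dots,u_{k+1}$, where
\begin{align*}
u_0&=l_o\big(t_0;\,(\lambda_p\cdot t_{2k+1})_{p\in D_o}\big),\\
u_j&=h\big(t_j,\ \mu\cdot t_{2k+1-j},\ t_{2k+j}\big)\qquad(1\leq j\leq k),\\
u_{k+1}&=r_o\big(t_{3k+1};\,(\kappa_p\cdot t_k)_{p\in D_o}\big).
\end{align*}
The matching equations within each column hold argument by argument. By~(\ref{eq:ren}), so do those between $u_j$ and $u_{j+1}$ for $1\leq j<k$.

At the left end, put $y=\west\cdot t_{2k+1}\eqM\east\cdot t_{2k}$. By~(\ref{eq:ren}) and (M3),
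\[ \east\cdot u_0=l_o(\east\cdot t_0;y,y,y,y)\eqM h(\west\cdot t_1,y,y)\eqM\west\cdot u_1 . \]
At the right end, put $y'=\east\cdot t_k\eqM\west\cdot t_{k+1}$. By~(\ref{eq:ren}) and (M4),
\[ \west\cdot u_{k+1}=r_o(\west\cdot t_{3k+1};y',y',y',y')\eqM h(y',y',\east\cdot t_{3k})\eqM\east\cdot u_k . \]
So the new array is matched.

We have $\flag_L\cdot u_0=l_o(\flag_L\cdot t_0;(t_{2k+1}[p])_p)$, which is anchored by Lemma~\ref{lem:anch}(3). The same argument applies to $\flag_R\cdot u_{k+1}$. In the top row, $\flag_T\cdot u_1\eqM h(s,s,s)$, where $s=\flag_T\cdot t_1$ is anchored. So the top side is anchored by Lemma~\ref{lem:anch}(3) and Remark~\ref{rem:one}, and likewise the bottom side.\qed
\end{proof}

The next lemma applies to every board, whether or not it was obtained by folding.

\begin{lemma}[Unfolding]\label{lem:unfold}
If there is a board of depth $d>0$, then there is a board of depth less than $d$.
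\end{lemma}

\begin{proof}
The matching equations of a board $Q$ form a grid graph, which is planar. Choose labels by Lemma~\ref{lem:planar}. For $i=1,2,3$, the selected arguments $t^i$ form a matched array $Q^i$ of depth less than $d$. Renamings do not change roots, so Lemma~\ref{lem:anch}(2) and Remark~\ref{rem:one} give:
\begin{itemize}
\item[$(*)$] If some entry of $Q$ on side $\sigma$ has a simple slot $i$, then $Q^i$ is anchored on side $\sigma$.
\end{itemize}
Call a side of $Q$ an \emph{$l$-side} if all its entries are $l$-terms, and define \emph{$r$-sides} similarly. Slot $1$ is simple except in $r$-terms. So if there is no $r$-side, then $Q^1$ is a board. In the same way, if there is no $l$-side, then $Q^3$ is a board.

Otherwise $Q$ has an $l$-side and an $r$-side. They cannot share a corner, so they are opposite. By the symmetry between rows and columns, assume that they are the two outer columns.

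Suppose first that the $l$-side is on the left. By~(\ref{eq:ties}), $Q^1$ and $Q^2$ have the same right column, and $Q^2$ and $Q^3$ have the same left column. Hence, by~(\ref{eq:ren}), the juxtaposed array
\[ \big[\;Q^1\;\big|\;\overline{Q^2}\;\big|\;Q^3\;\big] \]
is matched across both seams. Every entry of the left column of $Q$, including its two corners, has a simple slot $1$. By $(*)$, $Q^1$ is therefore anchored on the left, top and bottom. Similarly, $Q^3$ is anchored on the right. By Remark~\ref{rem:one}, the juxtaposed array is a board.

If the $l$-side is on the right, the same argument applies to $[\,Q^3\mid\overline{Q^2}\mid Q^1\,]$.\qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:main}
The set of renaming problems that have a combinatory solution modulo $\M$ is recursively enumerable, and the halting problem is many-one reducible to it. The reduction uses only problems with 33 unknowns and 52 equations, with no bound on the number of atoms.
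\end{theorem}

\begin{proof}
Candidate solutions can be enumerated and checked. The problem $P_K$ is computable from the instance. So, by Lemma~\ref{lem:fill}, it suffices to show that a $3\times3$ board exists iff a filling exists.

If there is a filling, Lemma~\ref{lem:zero} gives a board with $3^n+2$ rows and columns. Applying Lemma~\ref{lem:fold} $n$ times in each direction gives a $3\times3$ board. Conversely, from any board, repeated use of Lemma~\ref{lem:unfold} gives a board of depth zero. Lemma~\ref{lem:zero} then gives a filling.\qed
\end{proof}

\begin{corollary}[Implication between minor conditions]\label{cor:main}
Over the class of all algebras, it is undecidable whether $\M$ implies a given minor condition, and whether $\M$ is equivalent to a given minor condition. No computable function of the implied condition bounds the least depth of terms witnessing the implication.
\end{corollary}

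\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:impl}. For the second, give $P$ symbols distinct from those of $\M$. Then $\M$ implies $P$ iff $\M$ is equivalent to $\M\cup P$. Finally, a computable bound on depth would leave finitely many candidate solutions, each of which can be checked.\qed
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The existence of combinatory solutions is decidable modulo every finite flat regular theory as long as renamings are injective. When renamings can identify atoms, it is undecidable for one such theory. This makes implication between minor conditions undecidable over arbitrary algebras.

Three questions are left open. The first is whether arbitrary renaming problems are decidable modulo commutativity itself. Lemma~\ref{lem:planar} has no analogue there: the single equation $(a\,b)\cdot(a*b)\approx_C a*b$ is inherited by neither argument. The other two concern implication over finite algebras and over idempotent algebras. Our counterexample to a false implication is a free algebra of $\M$, which is neither finite nor idempotent. Non-trivial idempotent identities force fundamental groups to be abelian~\cite{Taylor}, so these cases seem to require a different encoding.

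\end{document}
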